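# The Iteration Complexity of ε-Active Gradient Methods with Exact Subspace Searches

Claude

*Autonomous unpublished manuscript*

Subgradient projection algorithms minimize a maximum of $r$ convex functions using the gradients of those functions that are within $\varepsilon$ of the maximum. We determine the best error attainable from this information, uniformly in the dimension. The gradients are assumed to be $L$-Lipschitz, and the maximum to be coercive with a minimizer within distance $R$ of the starting point. Function values and exact searches, on subspaces whose dimension is bounded independently of the ambient dimension, are not charged. For $r\ge2$ and $N\ge Cr\log r$ iterations, the optimal error is of order
$$\frac{LR^2}{N^2}\Bigl(1+r\exp\Bigl(-\Theta\Bigl(\sqrt{\varepsilon N^3/(rLR^2)}\Bigr)\Bigr)\Bigr).$$
The lower bound holds for randomized methods. The upper bound is attained by a deterministic descent algorithm that needs neither $L$ nor $R$. It extends, with a factor bounding the multipliers, to smooth convex constraints with a strictly feasible starting point.

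## 1. INTRODUCTION

Our aim is to find out how much the activity tolerance in a subgradient projection algorithm is worth. The setting is problem (P) of Sreedharan [11–13]: minimize
$$v(x)=\max\{v_j(x)\mid 1\le j\le r\}$$
over
$$X=\{x\in\mathbb R^d\mid g_i(x)\le0,\ i=1,\dots,m\},$$
where the $v_j$ and $g_i$ are convex and differentiable. As in [13], $v$ is coercive on $X$ and need not be strictly convex.

Steepest descent based on the exactly active functions can jam at a point that is not optimal [4, 14]. The classical remedy [4, 18] builds the direction from all functions that are within $\varepsilon$ of being active. Sreedharan [13] proved that his algorithm of this kind clusters only at minimizers. Such a theorem does not say how large $\varepsilon$ ought to be, or how fast any algorithm can go with these gradients.

We answer both questions when the gradients are $L$-Lipschitz. One iteration consists of computing the $\varepsilon$-active gradients at one point. Exact searches are not charged, and we allow them over subspaces as well as lines. For $m=0$, initial distance $R$, and $N\ge Cr\log r$ iterations, the answer has a threshold.

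* If $\varepsilon\le rLR^2/N^3$, the optimal error is of order $rLR^2/N^2$, just as for $\varepsilon=0$.
* If $\varepsilon$ exceeds this value by a factor $C\log^2r$, the optimal error is of order $LR^2/N^2$, just as for a single smooth function.
* In between, the factor $r$ decays exponentially in $(\varepsilon N^3/(rLR^2))^{1/2}$.

No bound on the size of the gradients enters.

The closest earlier results concern the two ends of this scale. If all $r$ gradients are available at every point, Nesterov's minimax method [10, Section 2.3] has error $O(LR^2/N^2)$. Zhang and Lan [16] treat constraints under the same access, and Carmon, Jambulapati, Jin and Sidford [2, 3] count evaluations of freely chosen functions. At the other end, Zhang and Sra [17] and Lin and Zhang [7] use one subgradient per point, without searches, for piecewise smooth functions with quadratic growth. Their iteration bounds are proportional to the number of pieces.

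For $G$-Lipschitz functions, the $\varepsilon$-active ones determine $v$ on a ball of radius $\varepsilon/(2G)$. This connects our question with the ball oracle of [1], whose characteristic quantity here is $(GR/\varepsilon)^{2/3}$. Our results identify a different quantity, $(rLR^2/\varepsilon)^{1/3}$. We know of no earlier matching bounds in terms of $r$ and the tolerance.

Several of our tools are standard. Minimization over the span of past gradients, and the use of the resulting orthogonality, go back to Nemirovsky and Yudin [9]; see also Drori and Taylor [5]. The lower bound uses staggered affine functions as in Nemirovski [8], smoothing as in Guzmán and Nemirovski [6], and random hidden directions as in Woodworth and Srebro [15]. The main new steps are the counting argument in Lemma 3.3 and the construction in Lemma 4.4.

## 2. MAIN RESULT

Put $n=r+m$, and write $f_1,\dots,f_n$ for $v_1,\dots,v_r,g_1,\dots,g_m$. Throughout we assume the following.

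* Each $f_j$ is convex on $\mathbb R^d$, with gradient $L$-Lipschitz in the Euclidean norm.
* The function $v$ is coercive on $X$.
* The starting point satisfies $g_i(x_0)<0$ for all $i$.
* Some minimizer $x^*$ of (P) satisfies $|x^*-x_0|\le R$.

Here $L,R>0$. Let $v^*=v(x^*)$. Define $\Lambda=1$ if $m=0$, and otherwise
$$\Lambda=1+\frac{v(x_0)-v^*}{\min_i|g_i(x_0)|}.$$
The *slack* of $f_j$ at $x\in X$ is $\sigma_j(x)=v(x)-f_j(x)$ for $j\le r$, and $\sigma_j(x)=-f_j(x)$ for $j>r$. We call $f_j$ *$\varepsilon$-active* at $x$ if $\sigma_j(x)\le\varepsilon$.

**2.1. ALGORITHM.** Let tolerances $\varepsilon_k\ge0$ be given.

*Step 1:* Put $k=0$ and $V_0=\{0\}$.

*Step 2:* Compute the gradients at $x_k$ of the functions that are $\varepsilon_k$-active there. Let $V_{k+1}$ be the span of these gradients and $V_k$.

*Step 3:* Let $x_{k+1}$ be any minimizer of $v$ on $X\cap(x_0+V_{k+1})$. Increase $k$ by one and return to Step 2.

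The minimizer in Step 3 exists by coercivity. The iterates are feasible and $v(x_k)$ is nonincreasing. For $0\le\varepsilon<\infty$ and $N\ge1$, set
$$\xi=\Bigl(\frac{\varepsilon N^3}{nLR^2}\Bigr)^{1/2}.$$

**2.2. THEOREM.** *There are absolute constants $C_0,C,c>0$ for which Algorithm 2.1 has the following properties.*

(i) *If $N\ge4n$, then $v(x_N)-v^*\le Cn\Lambda LR^2/N^2$, whatever the tolerances.*

(ii) *If $N\ge C_0n\ln(2n)$ and $\varepsilon_k\ge\varepsilon$ for all $k<N$, then*
$$v(x_N)-v^*\le C\,\frac{\Lambda LR^2}{N^2}\bigl(1+ne^{-c\xi}\bigr).$$

To show that this is best possible, we must say what a method is allowed to do.

**2.3. DEFINITION.** Let $m=0$ and $x_0=0$. An *$\varepsilon$-active method with budget $D$* maintains a subspace $W$, initially $\{0\}$. At any time it may enlarge $W$ by a vector of its choice, provided $\dim W\le D$. It is told, free of charge, the restrictions of all the $v_j$ to $W$. In one *iteration* it selects $x\in W$ and receives $\nabla v_j(x)$ for every $v_j$ that is $\varepsilon$-active at $x$. Its output is a point of $W$. All choices are measurable functions of the parameters, the information received, and a random seed.

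When $m=0$ and the tolerances do not exceed $\varepsilon$, the first $N$ iterations of Algorithm 2.1, or of the algorithm in [13], form such a method with $D=rN$. Some budget is needed, since $W=\mathbb R^d$ would disclose the whole problem.

**2.4. THEOREM.** *There is an absolute constant $c'>0$ with the following property. Let $m=0$, $r\ge2$, $0\le\varepsilon<\infty$ and $D,N\ge1$. Suppose that $N\ge r\log_2r$, or that $\varepsilon=0$ and $N\ge r$. Then there is a dimension $d$ in which every $\varepsilon$-active method with budget $D$ and $N$ iterations has, on some problem satisfying our assumptions, error at least*
$$c'\,\frac{LR^2}{N^2}\bigl(1+re^{-600\xi}\bigr)$$
*with probability at least $1/2$. If instead $N\le r-2$, the same conclusion holds with any prescribed number as the error.*

The two theorems can be restated as an iteration count. For $\delta>0$ put
$$N_s=\Bigl(\frac{LR^2}{\delta}\Bigr)^{1/2},\qquad N_0=\Bigl(\frac{rLR^2}{\delta}\Bigr)^{1/2},\qquad N_1=\Bigl(\frac{rLR^2}{\varepsilon}\Bigr)^{1/3},$$
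$$\Psi=N_s+\min\bigl\{N_0,\ N_1\ln^{2/3}(2+N_0/N_1)\bigr\},$$
where the minimum means $N_0$ if $\varepsilon=0$.

**2.5. COROLLARY.** *Let $m=0$, $r\ge2$ and $\Psi\ge C_1r\ln r$, where $C_1$ is a sufficiently large absolute constant. Consider $\varepsilon$-active methods whose budget does not depend on $d$. The least number of iterations that guarantees error at most $\delta$, with probability greater than $1/2$ in every dimension, lies between two positive absolute multiples of $\Psi$.*

*Proof.* Up to constant factors, the bounds in Theorems 2.2(ii) and 2.4 have the form
$$\delta\bigl[(N_s/N)^2+(N_0/N)^2\exp\bigl(-\kappa(N/N_1)^{3/2}\bigr)\bigr],$$
with $\kappa=c$ and $\kappa=600$, respectively. Put $u=N_0/N_1$.

Let $N=\lceil A\Psi\rceil$ with $A$ a large constant. The first term in brackets is at most $A^{-2}$. For the second, either $N\ge AN_0$, or the exponential is at most $(2+u)^{-2}$ and $N\ge AN_1\ln^{2/3}2$. In both cases the second term is $O(A^{-2})$.

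Let $N=\lfloor a\Psi\rfloor$ with $a$ a small constant. If $N\le2aN_s$, the first term is at least $1/(4a^2)$. Otherwise $N\le2a(\Psi-N_s)$. Then the exponential is at least $1/(2+u)$, while
$$(N_0/N)^2\ge\frac{\max\{1,u^2\ln^{-4/3}(2+u)\}}{4a^2}\ge\frac{2+u}{16a^2}.$$
In both cases the error exceeds $\delta$. Finally, choose $C_1$ so that the two values of $N$ lie in the ranges of the theorems. ∎

## 3. THE LEMMAS

This section proves Theorem 2.2. Write
$$F_k=v(x_k)-v^*,\qquad G_{kj}=\nabla f_j(x_k),\qquad B=\Lambda LR^2.$$
We may assume that $F_N>0$, and we consider only indices $k\le N$.

**3.1. LEMMA.** *For each $k$ there are numbers $p_{kj}\ge0$, vanishing unless $\sigma_j(x_k)=0$, such that $\sum_jp_{kj}\le\Lambda$ and the vector*
$$s_k=\sum_jp_{kj}G_{kj}$$
*lies in $V_{k+1}$ and is orthogonal to $V_k$. Moreover, for every $x\in X$,*
$$\sum_jp_{kj}\Bigl(\sigma_j(x)+\frac{|\nabla f_j(x)-G_{kj}|^2}{2L}\Bigr)\le v(x)-v(x_k)-\langle s_k,x-x_0\rangle. \tag{3.1.1}$$

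*Proof.* The point $x_k$ solves (P) restricted to $x_0+V_k$, and $x_0$ is a Slater point for this restricted problem. The Kuhn–Tucker theorem gives multipliers $p_{kj}\ge0$, supported on the active functions, with $\sum_{j\le r}p_{kj}=1$ and $s_k\perp V_k$. By Step 2, $s_k\in V_{k+1}$.

A convex function with $L$-Lipschitz gradient satisfies [10, Theorem 2.1.5]
$$f_j(x)\ge f_j(x_k)+\langle G_{kj},x-x_k\rangle+|\nabla f_j(x)-G_{kj}|^2/(2L).$$
Multiply by $p_{kj}$ and sum over $j$. This gives (3.1.1), because
$$\sum_jp_{kj}f_j(x)=v(x)-\sum_jp_{kj}\sigma_j(x),\qquad \sum_jp_{kj}f_j(x_k)=v(x_k),$$
and $\langle s_k,x_k-x_0\rangle=0$. Taking $x=x_0$ in (3.1.1) yields $\sum_{j>r}p_{kj}\le\Lambda-1$. ∎

We record two special cases. For $l\le k$, the choice $x=x_l$ gives
$$\sum_jp_{kj}\Bigl(\sigma_j(x_l)+\frac{|G_{lj}-G_{kj}|^2}{2L}\Bigr)\le F_l-F_k. \tag{3.1.2}$$
The choice $x=x^*$ gives $\langle s_k,x_0-x^*\rangle\ge F_k>0$. Put $c_k=\langle s_k,x_0-x^*\rangle/|s_k|$. The $s_k$ are mutually orthogonal, so by Bessel's inequality
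$$F_k\le c_k|s_k|,\qquad \sum_kc_k^2\le R^2. \tag{3.1.3}$$

The next lemma is part (i) of the theorem.

**3.2. LEMMA.** *If $N\ge4n$, then $F_N\le2^{12}nB/N^2$.*

*Proof.* Fix $x\in X$, and let $U$ be the span of $\nabla f_1(x),\dots,\nabla f_n(x)$. By (3.1.1) and the Cauchy–Schwarz inequality, $\operatorname{dist}(s_k,U)^2$ is at most $2L\Lambda$ times the right side of (3.1.1).

The vectors $s_k/|s_k|$ are orthonormal, so the squared lengths of their projections on $U$ sum to at most $n$. At most $2n$ of these squared lengths exceed $1/2$. Hence all but at most $2n$ indices $k$ satisfy
$$|s_k|^2\le4L\Lambda\bigl(v(x)-v(x_k)-\langle s_k,x-x_0\rangle\bigr). \tag{3.2.1}$$

For $x=x^*$, inequality (3.2.1) implies
$$F_k\le c_k|s_k|-|s_k|^2/(4L\Lambda)\le L\Lambda c_k^2 .$$
This holds for at least $2n$ of the indices $1,\dots,4n$. By (3.1.3), $F_{4n}\le B/(2n)$.

Put $Q=\lfloor N/(4n)\rfloor$, $H=2B/n$ and $a_b=F_{4nb}$, so that $a_1\le H/4$. For $2\le b\le Q$, apply (3.2.1) with $x=x_{4n(b-1)}$. At least $2n$ indices $k$ in the block $4n(b-1)<k\le4nb$ satisfy $|s_k|^2\le4L\Lambda(a_{b-1}-a_b)$. Therefore
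$$H_b:=\frac{2L\Lambda}{n}\sum_{k\text{ in the block}}c_k^2\ \ge\ \frac{a_b^2}{a_{b-1}-a_b},\qquad \sum_bH_b\le H.$$
For each such $b$, either $a_b<a_{b-1}/2$, or
$$\frac1{a_b}-\frac1{a_{b-1}}\ge\frac{a_{b-1}-a_b}{2a_b^2}\ge\frac1{2H_b}.$$

Let $Q\ge2$. One of these alternatives occurs at least $(Q-1)/2$ times. If it is the first, then $a_Q\le2^{-(Q-1)/2}H/4$. If it is the second, summation and the Cauchy–Schwarz inequality give $a_Q\le8H/(Q-1)^2$. In both cases, and also when $Q=1$, we have $a_Q\le32H/Q^2$. Since $F_N\le a_Q$ and $Q\ge N/(8n)$, the lemma follows. ∎

To exploit the tolerance, we must control functions that are active at $x_k$ but were not $\varepsilon$-active at $x_{k-1}$. Their gradients were last computed at different times, whereas (3.1.2) compares all the functions at one time $l$. The next lemma overcomes this difficulty. Put
$$\rho_{kj}=\operatorname{dist}(G_{kj},V_k),\qquad Z_i=2^{(3/2)^i}\quad(i\ge0).$$

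**3.3. LEMMA.** *Let $0\le k_0<N$, $Y\ge\ln(F_{k_0}/F_N)$, $0<\theta\le1$ and $E>0$. Let $q\ge0$ be an integer with $Z_q\ge ne^Y/\theta$. Then all but at most $n(q+2+5Y/\theta)$ of the indices $k\in[k_0,N]$ satisfy*
$$\sum_jp_{kj}(\rho_{kj}-32E)_+\le8L\theta F_k/E. \tag{3.3.1}$$

*Proof.* For $0\le i\le q$, divide the integers in $[k_0,N]$ into *cells of order $i$* according to the value of
$$\bigl\lfloor\ln(F_{k_0}/F_k)/\ln(1+\theta Z_i)\bigr\rfloor .$$
Let the whole interval be the only cell of order $q+1$. By concavity,
$$\ln(1+\theta Z_i)\ge\theta\ln(1+Z_i)\ge\theta(3/2)^i\ln2.$$
So the total number of cells of all orders is at most $q+2+5Y/\theta$.

For $i\le q$, let $a(i,k)$ be the first index in the cell of order $i$ containing $k$. Then $F_{a(i,k)}\le(1+\theta Z_i)F_k$, and (3.1.2) gives
$$\sum_jp_{kj}|G_{kj}-G_{a(i,k),j}|^2\le2L\theta Z_iF_k. \tag{3.3.2}$$
For a pair $(k,j)$ with $p_{kj}>0$, define its *level* as the least $i\le q$ such that
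$$|G_{kj}-G_{a(i,k),j}|\le Z_i^4E,$$
and as $q+1$ if there is no such $i$. Call a pair $(k,j)$ of level $i$ *new* if there is no pair $(l,j)$ of level $i$ with $l<k$ in the same cell of order $i$. Each function has at most one new pair for each cell. It therefore suffices to prove (3.3.1) for an index $k$ that belongs to no new pair.

Fix such a $k$, and let $(k,j)$ have level $i$. There is an earlier pair $(l,j)$ of the same level in the same cell. Since $p_{lj}>0$, the vector $G_{lj}$ belongs to $V_k$, so $\rho_{kj}\le|G_{kj}-G_{lj}|$. If $i\le q$, the triangle inequality gives
$$\rho_{kj}\le2Z_i^4E. \tag{3.3.3}$$
If $i=q+1$, then (3.1.2) gives
$$p_{kj}\rho_{kj}^2\le2LF_l\le2Le^YF_k. \tag{3.3.4}$$

By (3.3.3), level $0$ contributes nothing to (3.3.1). By (3.3.2), for $0\le i\le q$ the sum of the $p_{kj}$ over the pairs of level $i+1$ is at most $2L\theta F_k/(Z_i^7E^2)$. Since $Z_{i+1}^4=Z_i^6$ and $\sum_iZ_i^{-1}<3/2$, the levels $1,\dots,q$ together contribute at most
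$$\sum_{i\ge0}\frac{4L\theta F_k}{EZ_i}\le\frac{6L\theta F_k}{E}.$$
By (3.3.4) and the Cauchy–Schwarz inequality, level $q+1$ contributes at most
$$\Bigl(\frac{2L\theta F_k}{Z_q^7E^2}\cdot2nLe^YF_k\Bigr)^{1/2}\le\frac{2L\theta F_k}{E}.$$
Adding the last two estimates proves (3.3.1). ∎

**3.4. Proof of Theorem 2.2(ii).** By Lemma 3.2 we may assume that $\varepsilon>0$. We may also assume that
$$F_N>256B/N^2. \tag{3.4.1}$$
Let $k_0=\lfloor N/2\rfloor$. For $C_0$ large we have $k_0\ge4n$ and $k_0\ge N/3$, so Lemma 3.2 gives
$$F_{k_0}\le9\cdot2^{12}nB/N^2. \tag{3.4.2}$$
Define
$$Y=1+\ln(F_{k_0}/F_N),\qquad\gamma=80Y/N,\qquad\theta=n\gamma,\qquad E=\tfrac12\sqrt{Ln\varepsilon}.$$
Then $1\le Y\le1+\ln(144n)$. If $C_0$ is large, it follows that $\gamma\le\theta\le1$ and $ne^Y/\theta\le5nN\le N^2$. The least $q$ admissible in Lemma 3.3 is thus $O(\ln\ln N)$. Enlarging $C_0$, we obtain $n(q+2)\le N/8$.

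Write $\Delta_k=F_{k-1}-F_k$. There are at least $N/2$ indices in $(k_0,N]$. At most $N/8+N/16$ of them violate (3.3.1). At most $Y/\ln(1+\gamma)\le N/40$ of them violate $\Delta_k\le\gamma F_k$. So the set $I$ of those satisfying both inequalities has at least $N/4$ elements.

Let $k\in I$. Since $s_k\perp V_k$, we have $|s_k|\le\sum_jp_{kj}\rho_{kj}$. We split this sum in two.

If $f_j$ is $\varepsilon$-active at $x_{k-1}$, then $G_{k-1,j}\in V_k$, so $\rho_{kj}\le|G_{kj}-G_{k-1,j}|$. By (3.1.2) and the Cauchy–Schwarz inequality, these indices $j$ contribute at most $\sqrt{2L\Lambda\Delta_k}$.

The remaining indices have $\sigma_j(x_{k-1})>\varepsilon$. By (3.1.2), their multipliers sum to at most $\Delta_k/\varepsilon\le\gamma F_k/\varepsilon$. By (3.3.1), they contribute at most
$$\frac{32E\gamma F_k}{\varepsilon}+\frac{8L\theta F_k}{E}=32\gamma F_k\sqrt{Ln/\varepsilon}.$$

With (3.1.3) we conclude that, for $k\in I$,
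$$1\le c_k\Bigl(\frac{\sqrt{2L\Lambda\Delta_k}}{F_k}+32\gamma\sqrt{Ln/\varepsilon}\Bigr). \tag{3.4.3}$$
For $k\in I$ we also have $F_{k-1}\le2F_k$, whence
$$\sum_{k\in I}\frac{\Delta_k}{F_k^2}\le2\sum_{k\in I}\Bigl(\frac1{F_k}-\frac1{F_{k-1}}\Bigr)\le\frac2{F_N}.$$
Now sum (3.4.3) over $I$, and use the Cauchy–Schwarz inequality, (3.1.3) and (3.4.1). This gives
$$\frac N4\le2\sqrt{B/F_N}+32\gamma R\sqrt{NLn/\varepsilon}\le\frac N8+\frac{2560\,YN}{\xi}.$$
Hence $Y\ge\xi/20480$. Since $F_N=F_{k_0}e^{1-Y}$, the theorem follows from (3.4.2). ∎

## 4. THE LOWER BOUND

In this section $m=0$ and $x_0=0$. Consider at most $r-1$ convex Lipschitz functions $\varphi_j$ on $\mathbb R^T$, each with $L$-Lipschitz gradient, and put $\varphi=\max\{0,\max_j\varphi_j\}$. We call them a *chain of length $T$ and gap $\Gamma>0$* if there is $\eta>0$ with the following properties.

(a) We have $\varphi(y^*)=0$ for some $y^*$ with $|y^*|\le R$.

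(b) Let $1\le k\le T$. If $|y_i|\le\eta$ for all $i\ge k$, and $\varphi_j(y)\ge\varphi(y)-\varepsilon$, then $\partial_i\varphi_j(y)=0$ for all $i>k$.

(c) If $|y_T|\le\eta$, then $\varphi(y)\ge\Gamma$.

**4.1. LEMMA.** *If there is a chain of length $T>N$ and gap $\Gamma$, then the conclusion of Theorem 2.4 holds with error $\Gamma$.*

*Proof.* Repeating a function if necessary, assume that the chain has $r-1$ members. Split $\mathbb R^d$ into $T$ orthogonal blocks of dimension $d'>D$. Choose independent vectors $u_1,\dots,u_T$, with $u_i$ uniform on the unit sphere of the $i$th block. Write $y_i=\langle u_i,x\rangle$ and set
$$v_j(x)=\varphi_j(y)\quad(j<r),\qquad v_r(x)=\tfrac L2(|x|-R)_+^2.$$
These functions are convex with $L$-Lipschitz gradients, and $v$ is coercive. We have $v(x)\ge\varphi(y)\ge0$. By (a), $v^*=0$ is attained within distance $R$ of the origin.

Since $\varphi$ is Lipschitz, there is a number $\rho>0$, independent of $d'$ and the $u_i$, such that $v_r(x)>\varphi(y)+\varepsilon+\Gamma$ whenever $|x|>\rho$. At such points only $v_r$ is $\varepsilon$-active, and the error exceeds $\Gamma$.

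Run the method with modified answers: in the $k$th iteration, replace each gradient $\nabla v_j(x)$, $j<r$, by $\sum_{i\le k}\partial_i\varphi_j(y)u_i$. Let $W_i$ be the subspace $W$ at the moment when the point of the $i$th iteration is chosen. For $i>N$, let $W_i$ be the final subspace. Up to that moment, the run depends on $u_i$ only through its inner products with the vectors added to $W$.

Condition on the seed and on the vectors $u_l$, $l\ne i$. Project the added vectors on the $i$th block and orthonormalize them in order. This produces at most $D$ unit vectors $e_1,e_2,\dots$, each determined by the inner products of $u_i$ with its predecessors. Given those inner products, the remaining component of $u_i$ is uniformly oriented in a space of dimension at least $d'-D$. Each $\langle u_i,e_l\rangle^2$ therefore has conditional mean at most $1/(d'-D)$. With $P_{W_i}$ denoting orthogonal projection, we get
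$$\mathbb E\,|P_{W_i}u_i|^2\le\mathbb E\sum_l\langle u_i,e_l\rangle^2\le\frac{D}{d'-D}.$$
For $d'$ large, Markov's inequality shows that with probability at least $1/2$ we have $|P_{W_i}u_i|\le\eta/\rho$ for all $i$.

On this event, the point of the $k$th iteration satisfies either $|x|>\rho$, or $|y_i|\le\eta$ for all $i\ge k$. By (b), every modified answer is the true answer, so the two runs coincide. The output satisfies $|x|>\rho$ or $|y_T|\le\eta$. By (c), its error is at least $\Gamma$. Fubini's theorem now gives one choice of the $u_i$ for which the method has this error with probability at least $1/2$. ∎

Our chains are made by smoothing maxima of affine functions. Let $\mathcal A$ be a finite nonempty family of affine functions on $\mathbb R^T$ whose gradients have norm at most $E$. Put $\omega=E^2/L$ and
$$S_{\mathcal A}(y)=\min_{y'}\Bigl\{\max_{\ell\in\mathcal A}\ell(y')+\tfrac L2|y'-y|^2\Bigr\}.$$
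This Moreau envelope is convex and $E$-Lipschitz, and its gradient is $L$-Lipschitz.

**4.2. LEMMA.** *We have $S_{\mathcal A}\le\max_{\ell\in\mathcal A}\ell$, and*
$$S_{\mathcal A}\ge\ell-|\nabla\ell|^2/(2L)\ge\ell-\omega/2\qquad\text{for all }\ell\in\operatorname{conv}\mathcal A. \tag{4.2.1}$$
*For each $y$ there is a convex combination $\bar\ell$ of members of $\mathcal A$ such that*
$$\nabla S_{\mathcal A}(y)=\nabla\bar\ell,\qquad S_{\mathcal A}(y)=\bar\ell(y)-|\nabla\bar\ell|^2/(2L), \tag{4.2.2}$$
*and every member $\ell$ occurring in this combination satisfies*
$$\ell(y)\ge S_{\mathcal A}(y)-3\omega/2. \tag{4.2.3}$$

*Proof.* For the first inequality take $y'=y$. For (4.2.1), replace the maximum by $\ell$ and minimize.

Let $y'$ be the minimizer in the definition. Then $\nabla S_{\mathcal A}(y)=L(y-y')$. By optimality, this vector equals $\nabla\bar\ell$ for a convex combination $\bar\ell$ of members that attain the maximum at $y'$. This gives (4.2.2). Since $|y-y'|\le E/L$, each of these members satisfies $S_{\mathcal A}(y)\le\ell(y')+\omega/2$ and $\ell(y)\ge\ell(y')-\omega$. ∎

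We say that the members occurring in $\bar\ell$ are *used* at $y$. The two chains in the next lemma are of a familiar kind [6, 8].

**4.3. LEMMA.** *Let $r\ge2$ and $T=N+1$. There is a chain of length $T$ and gap $LR^2/(72N^2)$. If $N\le r-2$, there are chains of length $T$ with arbitrarily large gap.*

*Proof.* For $\tau>0$ put $E=2\tau T^{3/2}/R$ and
$$\ell_i(y)=\tau(2T-i)-Ey_i,\qquad1\le i\le T.$$
All the $\ell_i$ are negative at the point whose coordinates equal $R/\sqrt T$. This gives (a) for both chains below. Take $\eta=\tau/(8E)$. If $|y_i|\le\eta$ for all $i\ge k$, then
$$\ell_i(y)\le\ell_k(y)-3\tau/4\qquad(i>k). \tag{4.3.1}$$

If $N\le r-2$, take $\varphi_i=\ell_i$ with any $\tau>2\varepsilon$. Then (4.3.1) gives (b), and (c) holds with $\Gamma=\tau T/2$, which is as large as we please.

In general, take the single function $S=S_{\mathcal A}$, where $\mathcal A=\{\ell_1,\dots,\ell_T\}$ and $\tau=LR^2/(12T^3)$. Then $\omega=\tau/3$. By (4.3.1) and (4.2.1), we have $\ell_i(y)\le S(y)-7\omega/4$ for $i>k$. These members are not used at $y$, which gives (b). If $|y_T|\le\eta$, then
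$$S(y)\ge\tau T-\tau/8-\tau/6\ge2\tau T/3\ge LR^2/(72N^2).$$
This gives (c). ∎

To gain the factor $r$, we let $r-2$ functions take turns at being the largest, each carrying many hidden directions. There is an obstacle. A method could use an old direction of each function to lift all of them to a tie, and smoothness would then disclose their next directions at once. We add one further function, which rises above the others whenever this is attempted. We also divide the chain into stages, each of which is switched on by the last coordinate of its predecessor. The stages produce the exponential factor.

**4.4. LEMMA.** *Let $r\ge18$, $K=1+\lfloor600\xi\rfloor$ and $N\ge Kr$. Then there is a chain of length greater than $N$ and gap at least $2^{-K}rLR^2/(64000N^2)$.*

*Proof.* Put $h=r-2$, $M=\lceil(N+1)/K\rceil$ and $T=KM$. Then $M\ge h\ge16$ and $N<T\le2N$. Define
$$\tau=\frac{hLR^2}{8000\,TM^2},\qquad A=M\tau,\qquad\omega=\frac{h\tau}{16},\qquad E=\sqrt{L\omega}.$$
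Since $\tau\ge rLR^2K^2/(128000N^3)$ and $K>600\xi$, we have
$$2\varepsilon\le\tau\le\omega,\qquad16\omega=h\tau\le A. \tag{4.4.1}$$

Write $z_i=Ey_i/2$ for $1\le i\le T$. Let $z_0$ denote the constant $9A+3\tau-24\omega$, which lies between $7A$ and $10A$. Each $i\in\{1,\dots,T+1\}$ can be written uniquely as $i=(t-1)M+\pi$ with $1\le\pi\le M$. We call $t$ the *stage* of $i$, and set
$$b_i=\tfrac23z_{(t-1)M}-A-\pi\tau .$$
Write $i\prec i'$ if $i'\ge i+h$ or if $i'$ belongs to a later stage than $i$. Define the affine functions
$$\ell_i=b_i-z_i\quad(1\le i\le T),$$
$$w_{ii'}=\tfrac12(\ell_i+b_{i'})+4\omega\quad(i\prec i',\ i'\le T+1).$$
Their gradients with respect to $y$ have norm at most $E$. For $1\le j\le h$, let $\varphi_j$ be the envelope of the family $\{\ell_i\mid i\equiv j \pmod h\}$. Let $\varphi_{h+1}$ be the envelope of all the $w_{ii'}$. Take $\eta=\tau/(4E)$, so that $|y_i|\le\eta$ means $|z_i|\le\tau/8$.

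Direct substitution gives
$$w_{tM,tM+1}=\tfrac16\bigl(2z_{(t-1)M}-z_{tM}-z_0\bigr),\qquad1\le t\le K. \tag{4.4.2}$$

*Verification of* (a). Define $y^*$ by $z_i=z_0$ if $M$ divides $i$, and $z_i=z_0+A$ otherwise. At this point $\ell_i\le\ell_M<0$ and $b_{i'}\le b_{M+1}$ for all $i$ and $i'$. Hence every $w_{ii'}$ is at most $w_{M,M+1}$, which vanishes by (4.4.2). By Lemma 4.2, $\varphi(y^*)=0$. Also,
$$|y^*|^2\le T\Bigl(\frac{22A}{E}\Bigr)^2=\frac{7744\,TM^2\tau}{Lh}\le R^2.$$

*Verification of* (b). Suppose that $|z_i|\le\tau/8$ for all $i\ge k$. All functions below are evaluated at $y$. By (4.2.1),
$$\ell_i\le\varphi+\omega/2,\qquad w_{ii'}\le\varphi+\omega/2 \tag{4.4.3}$$
for all admissible indices. In particular $b_k\le\varphi+\omega$. We claim that
$$b_{i'}\le\varphi-15\omega\qquad\text{whenever }k\prec i'. \tag{4.4.4}$$
If $i'$ is in the same stage as $k$, then $b_{i'}\le b_k-h\tau\le\varphi-15\omega$. If $i'$ is in a later stage, the coordinate occurring in $b_{i'}$ has index at least $k$. Then $b_{i'}\le\tau/8-A\le-15\omega$, and the claim follows because $\varphi\ge0$.

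Now let $\varphi_j\ge\varphi-\varepsilon$. By (4.2.3) and (4.4.1), every affine function used by $\varphi_j$ at $y$ has value at least $\varphi-2\omega$. By (4.2.2), it suffices to show that none of them involves a coordinate of index greater than $k$. We distinguish two cases.

*Case 1: $j=h+1$.* Suppose that $w_{ii'}$ involves such a coordinate. Then either $i>k$, or $i'$ lies in a later stage than $k$. Since $i\prec i'$, both alternatives imply $k\prec i'$. By (4.4.3) and (4.4.4),
$$w_{ii'}\le\tfrac12\bigl(2\varphi+\omega/2-15\omega\bigr)+4\omega<\varphi-2\omega .$$
So $w_{ii'}$ is not used.

*Case 2: $j\le h$.* The function $\ell_i$ involves only coordinates of index at most $i$. Let $i$ be the largest index for which $\ell_i$ is used, and suppose that $i>k$. Then $b_i=\ell_i+z_i\ge\varphi-3\omega$. By (4.4.4), $i$ lies in the same stage as $k$. Therefore $|\nabla\ell_i|=|\nabla\ell_k|$ and $\ell_i\le\ell_k-3\tau/4$.

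If another member $\ell_l$ were used, we would have $l\le i-h$, so $l\prec i$, and
$$w_{li}\ge\tfrac12\bigl(2\varphi-5\omega\bigr)+4\omega>\varphi+\omega/2.$$
This contradicts (4.4.3). Thus $\ell_i$ alone is used. By (4.2.2), and by (4.2.1) for the family containing $\ell_k$,
$$\varphi_j=\ell_i-\frac{|\nabla\ell_i|^2}{2L}\le\ell_k-\frac{|\nabla\ell_k|^2}{2L}-\frac{3\tau}4\le\varphi-\frac{3\tau}4<\varphi-\varepsilon.$$
This contradicts the choice of $j$, and (b) is proved.

*Verification of* (c). Form the convex combination of the functions (4.4.2) with weights proportional to $2^{-t}$. The sum telescopes to
$$\beta(z_0-z_T),\qquad\text{where }\beta=\frac1{6(2^K-1)}.$$
Its gradient has norm $\beta E/2$. If $|z_T|\le\tau/8$, then (4.2.1) gives
$$\varphi\ge\beta(z_0-\tau/8)-\beta^2\omega/8\ge6\beta A\ge2^{-K}A.$$
Finally,
$$A=\frac{hLR^2}{8000\,TM}\ge\frac{rLR^2}{64000N^2},$$
which gives the stated gap. ∎

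**4.5. Proof of Theorem 2.4.** By Lemma 4.1, it suffices to exhibit a chain with the required gap. The assertion for $N\le r-2$ follows from Lemma 4.3.

For the main assertion, let $K=1+\lfloor600\xi\rfloor$. If $r<18$ or $2^K>r$, then $re^{-600\xi}\le18$, and the first chain of Lemma 4.3 suffices.

Otherwise $r\ge18$ and $K\le\log_2r$, with $K=1$ when $\varepsilon=0$. Under either hypothesis of the theorem we thus have $N\ge Kr$, so Lemma 4.4 applies. Since $2^{-K}\ge\frac12e^{-600\xi}$, the larger of the gaps in Lemmas 4.3 and 4.4 is at least $c'LR^2N^{-2}(1+re^{-600\xi})$. ∎

## 5. CONCLUDING REMARKS

**5.1.** For $m=0$, the theorems separate two roles of the tolerance. Jamming can be prevented without it: with $\varepsilon=0$, Algorithm 2.1 has error $O(rLR^2/N^2)$ for all $N\ge4r$. The factor $r$, however, cannot be removed by memory, randomization or exact searches within a dimension-independent budget. A tolerance of order $rLR^2\ln^2r/N^3$ removes it once $N\ge C_0r\ln(2r)$.

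**5.2.** Our bounds count the points at which gradients are computed. Step 3 of Algorithm 2.1 is an exact minimization in as many as $nN$ variables. We make no claim about its arithmetic cost, about the number of function values it needs, or about attaining the same bound with one line search per iteration. The lower bound holds for such more restricted methods as well.

**5.3.** The bounds are shown to match for $m=0$ and $N\ge C_0r\ln(2r)$, and already for $N\ge4r$ when $\varepsilon=0$. For $N\le r-2$ no finite guarantee exists. The exact error in the range between is not determined here, nor is the sharpness of the factor $\Lambda$ for constrained problems. The absolute constants have not been optimized.

## REFERENCES

1. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, Acceleration with a ball optimization oracle, *Adv. Neural Inform. Process. Systems* **33** (2020).
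2. Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, Thinking inside the ball: Near-optimal minimization of the maximal loss, arXiv:2105.01778, 2021.
3. Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions, arXiv:2311.10886, 2023.
4. V. F. Dem'yanov and V. N. Malozemov, "Introduction to Minimax," Wiley, New York, 1974.
5. Y. Drori and A. B. Taylor, Efficient first-order methods for convex minimization: A constructive approach, *Math. Programming* **184** (2020), 183–220.
6. C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity* **31** (2015), 1–14.
7. Z. Lin and Z. Zhang, Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization, preprint, 2026.
8. A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *J. Complexity* **10** (1994), 451–463.
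9. A. S. Nemirovsky and D. B. Yudin, "Problem Complexity and Method Efficiency in Optimization," Wiley, New York, 1983.
10. Yu. Nesterov, "Introductory Lectures on Convex Optimization," Kluwer, Boston, 2004.
11. V. P. Sreedharan, A subgradient projection algorithm, *J. Approx. Theory* **35** (1982), 111–126.
12. V. P. Sreedharan, Subgradient projection algorithm II, *J. Approx. Theory* **41** (1984), 217–243.
13. V. P. Sreedharan, Extensions of subgradient projection algorithms, *J. Approx. Theory* (1986).
14. P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, *Math. Programming Study* **3** (1975), 145–173.
15. B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *Adv. Neural Inform. Process. Systems* **29** (2016).
16. Z. Zhang and G. Lan, Solving convex smooth function constrained optimization is almost as easy as unconstrained smooth optimization, preprint, 2022.
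17. Z. Zhang and S. Sra, Linearly convergent algorithms for nonsmooth problems with unknown smooth pieces, preprint, 2025.
18. G. Zoutendijk, "Methods of Feasible Directions," Elsevier, Amsterdam, 1960.
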